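# Dropping the Independence Assumption Creates New Reasoning Shortcuts, Except in Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurosymbolic (NeSy) predictors with independent concepts can rarely express uncertainty over their reasoning shortcuts. Van Krieken et al. (2025a) proved this, and gave evidence that a carefully designed autoregressive model removes the limitation while still recovering the concepts on tasks without shortcuts. We show how far such a design can go. We consider joint, autoregressive, masked diffusion and latent-variable architectures whose logits can be rescaled and combined with per-concept classifiers. Every such architecture either represents only ensembles of disentangled independent models, or has a shortcut on a task where those models have none. Without latent variables, *any* departure from independence therefore creates shortcuts. Ensembles have a cost of their own: on some tasks, a shortcut-aware autoregressive model can be written down in polynomial time, while finding an ensemble that even roughly approximates it is NP-hard.

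## 1 Introduction

A NeSy predictor extracts concepts with a neural network and passes them to a program that computes the label. If only labels are supervised, it may get every label right from the wrong concepts. This is a *reasoning shortcut* (RS) (Marconato et al., 2023).

There are two architectural defences. One is to classify each concept from its own part of the input, which removes all RSs from many tasks. The other is to make the predictor *aware* of the remaining RSs, by spreading its probability over them (Marconato et al., 2024). Van Krieken et al. (2025a) showed that awareness almost always requires dependence between concepts. Can we add this dependence without losing the first defence?

**Example 1.** Two images show digits $g_1,g_2\in\{0,1\}$. In XOR MNIST, flipping both digits is an RS. An autoregressive model becomes aware of it by drawing $c_1$ with a fair coin and setting $c_2=c_1\oplus g_1\oplus g_2$. Now shift its logits so that $c_1=1$ always, and so that $c_2=0$ whenever the second image shows a 0. The model becomes
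$$00\mapsto10,\qquad 01\mapsto10,\qquad 10\mapsto10,\qquad 11\mapsto11 .$$
This is an RS for Traffic Lights MNIST, whose program is $\neg c_1\vee\neg c_2$. Separate digit classifiers have no RS on that task.

Faronius and Zuidberg Dos Martires (2025) observed that an unrestricted joint model fails on Traffic Lights. Van Krieken et al. (2025a) replied with a restricted autoregressive model that, given a suitable loss for each task, does well on both. They left open which expressive architectures are appropriate. We show that Example 1 is an instance of a general obstruction, whatever the network below the output layer computes.

**Contributions.** Call an architecture *safe* if it has no RS on tasks where separate classifiers have none. For architectures with freely adjustable output layers, we **C1)** show that joint and autoregressive models that are aware on XOR have an RS on Traffic Lights (Section 3). We **C2)** characterise the safe architectures, and extend the impossibility theorem of van Krieken et al. (2025a) to all of them (Section 4). Finally, we **C3)** separate the computational cost of awareness from that of safe awareness (Section 5).

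## 2 Background: disentangled predictors and reasoning shortcuts

**Formal problem setup.** Let $\mathcal C=\{0,1\}^k$ with $k\ge2$. An input $x$ consists of $k$ images, of which the $i$th shows the concept $g_i$ of a ground-truth world $g\in\mathcal C$. We work at the level of concepts, holding the style of the images fixed. A *model* can then be written as a conditional distribution $p(c\mid g)$.

A *task* is a program $\beta:\mathcal C\to\mathcal Y$ together with a distribution of worlds. We write $\mathcal C_y=\beta^{-1}(y)$. A model *solves* the task if $p(\cdot\mid g)$ is supported on $\mathcal C_{\beta(g)}$ for every world $g$ of positive probability.

**Reasoning shortcuts.** A map $\alpha:\mathcal C\to\mathcal C$ defines the model $p_\alpha(c\mid g)=\mathbb 1[c=\alpha(g)]$. It is a *remapping* if $p_\alpha$ solves the task, and an RS if it is also not the identity. It is *disentangled* if $\alpha(g)=(\alpha_1(g_1),\dots,\alpha_k(g_k))$. A task is *shortcut-free* if the identity is its only disentangled remapping. Such a task also has no RS for a single classifier shared between positions.

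**Independent models and ensembles.** A *disentangled independent* model has the form $\prod_i p_i(c_i\mid g_i)$. An *ensemble* is a mixture of such models whose weights do not depend on the input. By drawing every $\alpha_i(v)$ independently from $p_i(\cdot\mid v)$, we see that the ensembles are exactly the mixtures of the $p_\alpha$ with $\alpha$ disentangled. They form a compact convex set.

**Awareness.** Following van Krieken et al. (2025a), a model class is *weakly RS-aware* over a set $\mathcal A$ of remappings if it represents $p_{\mathcal A,\pi}=\sum_{\alpha\in\mathcal A}\pi_\alpha p_\alpha$ on the worlds of the task, for some strictly positive weights $\pi$. The support of $p_{\mathcal A,\pi}(\cdot\mid g)$ is the *confusion set* $\mathcal V_g=\{\alpha(g):\alpha\in\mathcal A\}$. They proved that independent models can be weakly aware only if every confusion set is an *implicant cover*, that is, a subcube contained in $\mathcal C_{\beta(g)}$.

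**What is known about architectures.** Marconato et al. (2023) showed that disentangled extractors can have far fewer RSs than unrestricted ones. Models between these extremes include BEARS (Marconato et al., 2024), probabilistic circuits (Ahmed et al., 2022), masked diffusion (van Krieken et al., 2025b) and averages over a symmetry group (Zhapa-Camacho and Hoehndorf, 2026). Takemura et al. (2026) and Xu (2026) study when a given program determines its concepts, and Xu compares shared with separate classifiers. To our knowledge, no earlier result says which expressive architectures keep the identifiability of disentangled ones.

## 3 Can one architecture handle both XOR and Traffic Lights?

### 3.1 Samplers with free heads

We first define a class that contains the usual ways of going beyond independence.

**Definition 1.** A *sampler* generates $c$ in $T$ rounds. Given the input $g$ and the history $h$ of all earlier draws, round $t$ has three steps:

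1. Draw a latent value $z_t$ from a finite set $Z_t$, with probability proportional to $\exp L(z_t\mid g,h)$.
2. Select a block $B$ of unassigned concepts, possibly empty, by a fixed function of $(g,h,z_t)$.
3. Draw $c_B$ with probability proportional to $\exp E(c_B\mid g,h,z_t)$.

All concepts are assigned after round $T$. The logits $L$ and $E$ are arbitrary real-valued functions. The sampler has $\prod_t|Z_t|$ *latent states*, and is *latent-free* if this number is 1.

A *joint* model is latent-free and has one block. An *autoregressive* model is latent-free and has blocks $\{1\},\dots,\{k\}$. Masked diffusion with a fixed unmasking schedule is also latent-free. Random schedules, mixture components and the sum nodes of a probabilistic circuit are latent draws.

**Definition 2.** A *retuning* of a sampler keeps its block rule and replaces its logits by
$$\tau E(c_B\mid g,h,z_t)+\sum_{i\in B}u_i(g_i,c_i)\qquad\text{and}\qquad \sigma L(z_t\mid g,h)+\gamma_t(z_t),$$
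where $\tau\in\mathbb R$, $\sigma>0$, and the functions $u_i,\gamma_t$ are arbitrary. An *architecture* is a set of samplers. It has *free heads* if it is closed under retuning. It *represents* the models of its samplers and their limits.

A linear output layer supplies the scales $\tau$ and $\sigma$, and the $\gamma_t$ are biases, one for each round. The *skip logits* $u_i$ are those of an ordinary classifier of the $i$th image. They are available if the network has a skip connection from each image to its concept, or spare hidden units that act as one. Limits are needed because finite logits never give probability zero.

**Definition 3.** An architecture is *safe* if, on every shortcut-free task with full support, it represents no solution other than the ground truth $p_{\mathrm{id}}$.

This is a weak requirement, as it says nothing about tasks that already have RSs.

### 3.2 Awareness on XOR gives a shortcut on Traffic Lights

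Let $\neg$ flip all concepts. For even $k$, the remappings of $k$-digit XOR with a shared classifier are $\mathrm{id}$ and $\neg$. We extend Traffic Lights to $k$ digits by
$$\mathrm{TL}_k(c)=(\neg c_1\vee\neg c_k,\ \ c_2\oplus c_1,\ \dots,\ c_{k-1}\oplus c_1),$$
so that $\mathrm{TL}_2$ is the original program. All proofs are in Appendix A.

**Theorem 1.** *With uniformly distributed worlds, $\mathrm{TL}_k$ is shortcut-free. Let an architecture with free heads be weakly RS-aware over $\{\mathrm{id},\neg\}$ on all worlds.*

1. *If it is joint, it represents an RS for $\mathrm{TL}_k$ with concept accuracy $3/4$.*
2. *If it is autoregressive, it represents an RS for $\mathrm{TL}_k$ with concept accuracy $\frac12+\frac1{4k}$.*

*For $k=2$, both kinds of architecture remain unsafe if, in place of free heads, they are only closed under adding shared skip logits $u_1=u_2$.*

Here concept accuracy is the expected fraction of correct concepts. So the autoregressive model has a solution with perfect labels whose concepts are asymptotically no better than chance.

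This is consistent with the experiments of van Krieken et al. (2025a), since training need not find that solution. But once the heads are free, no bottleneck between the digits can remove it while preserving awareness.

## 4 Only ensembles are safe

The obstruction depends neither on XOR nor on exact awareness. Our main result covers every architecture with free heads.

**Theorem 2.** *For an architecture with free heads, exactly one of the following holds.*

**(a)** *It represents only ensembles. It is then safe, and on any task its solutions are mixtures of disentangled remappings.*

**(b)** *There is a task with full support, whose program is a conjunction of literals and at most one clause, such that:*

- *every disentangled map other than the identity gives the wrong label with probability at least $1/(8k)$;*
- *the architecture represents a deterministic model that always gives the right label, and gives a wrong concept vector with probability at least $1/2$.*

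*If the architecture is latent-free, then in case (a) it represents only disentangled independent models.*

The proof first freezes the latent draws with the Gumbel-max trick. It then finds the fewest concept errors at which the logits stop being additive, and magnifies this defect into an RS. The resulting programs are very simple. For $k=2$, they are Traffic Lights up to negating concepts and the label.

In the language of Bell's theorem, ensembles are local hidden-variable models. Theorem 2 is similar in spirit to the result of Wood and Spekkens (2015) that causal explanations of nonlocal correlations require fine-tuning.

**Example 2.** In an ensemble, the marginal distribution of $c_i$ depends only on $g_i$. So an architecture with free heads is unsafe as soon as, for one parameter setting, another image affects this marginal. This happens in a mixture of independent models whose gate reads the input. In contrast, BEARS with disentangled members is safe.

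We can now replace independence by safety in the impossibility theorem of van Krieken et al. (2025a).

**Theorem 3.** *Consider a safe architecture with free heads, whose samplers have at most $N$ latent states. If it is weakly RS-aware over $\mathcal A$, then every confusion set is a union of at most $N$ implicant covers.*

For $N=1$, this is exactly their necessary condition. Without latent variables, a safe architecture gains no awareness from autoregression, joint outputs or additional diffusion steps.

**Example 3.** For $k$-digit XOR with separate classifiers, the remappings flip any even number of concepts. Each confusion set is a parity class, whose only subcubes are single points. Safe awareness therefore needs $N\ge2^{k-1}$. An ensemble with one member per remapping attains this bound. An unsafe autoregressive model is aware with $N=1$.

## 5 The computational cost of safe awareness

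Example 3 asks for only $k-1$ latent bits, so a compactly described ensemble might still be efficient. We now give a task on which no such description can be found efficiently.

Let $G$ be a 3-colourable graph with $n$ vertices and $m$ edges, in which every vertex lies on some edge and misses some edge. Take $r=mn$ copies of $G$. Each vertex of each copy has three Boolean concepts: a *selector* and a two-bit *code*. The three nonzero codes are the colours.

**The program.** A concept vector has label $y=(y_1,\dots,y_r)$ if its selectors mark exactly the two ends of the edge $y_\ell$ in each copy $\ell$, and one of the following holds:

- it is *blank*: all selected codes are $00$;
- it is *coloured*: in every copy, the two selected codes are different colours.

All other vectors have label $\bot$.

**The data.** Fix a proper colouring $\chi$, unknown to the learner, and draw $y$ uniformly. The ground-truth world selects $y$. The code of a vertex $v$ is $\chi(v)$ when $v$ is selected, and the bitwise complement of $\chi(v)$ otherwise.

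Each concept has two images, one for each of its values. We let image 1 be the one shown when its vertex is selected, and image 0 the other. The input $x^y$ then does not depend on $\chi$, so a learner that knows $G$ knows the whole data distribution.

**Theorem 4.** *Let $\mathcal A$ be the set of all disentangled remappings of this task.*

1. *The model that is uniform on $\mathcal C_y$ at every input $x^y$ equals $p_{\mathcal A,\pi}$ on these inputs, for a strictly positive $\pi$. Its autoregressive conditionals are computable from $G$ in polynomial time. Its output is coloured with probability $1-1/(6^r+1)$.*
2. *Suppose a randomised polynomial-time learner, given any such $G$, returns a circuit that samples from a model of a safe architecture with free heads, up to total variation error $2^{-n}$ on every input. Suppose also that the output at a random $x^y$ is coloured and has label $y$ with probability at least $1/\mathrm{poly}(n)$. Then $\mathsf{NP}=\mathsf{RP}$.*

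The model in part 1 is the minimiser of the uniform-KL loss used by van Krieken et al. (2025a), so that loss has an exactly aware optimum here. Unless $\mathsf{NP}=\mathsf{RP}$, an efficient safe learner cannot come close to it. On infinitely many graphs, almost all of its correctly labelled outputs are blank, provided it gets the labels right with constant probability. In a blank output, every selected code is wrong. The theorem does leave room for formal awareness with negligible weights on the colourings.

The construction adapts the zero-knowledge proof for 3-colouring of Goldreich et al. (1991). An aware model only has to play the *simulator*, which produces a plausible view of each input. By Theorem 2, a safe model has to play the *prover*, which holds one colouring for all inputs.

This differs from the coNP-completeness of shortcut-freeness (Takemura et al., 2026). Here a shortcut always exists, and every confusion set is known explicitly.

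## 6 Conclusion

Among latent-free architectures with free heads, the disentangled independent model is the only safe one. Latent variables allow safe awareness, but only through ensembles, and these can be intractable to find even when awareness itself is easy.

Our results concern the solutions an architecture admits, and do not say which one gradient descent selects. They also need an assumption on the heads. A joint model whose logits are constrained to be those of an ensemble is safe and can be aware, and we have not classified architectures with only shared skip logits. A guarantee for an expressive NeSy predictor that is not an ensemble must therefore rest on constrained heads, on a restricted family of tasks, or on the training procedure.

## Appendix A: Proofs

The set of models that an architecture represents is closed, so we may take iterated limits. Skip logits that we do not specify are zero.

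### A.1 Proof of Theorem 1

Let $\alpha$ be a disentangled remapping for $\mathrm{TL}_k$. Every world with $g_1=g_k=1$ is alone in its label class, so $\alpha$ fixes it. Hence $\alpha_j=\mathrm{id}$ for $1<j<k$, and $\alpha_1(1)=\alpha_k(1)=1$. If $\alpha_1(0)=1$, worlds with $(g_1,g_k)=(0,1)$ would change label. So $\alpha_1(0)=0$, and likewise $\alpha_k(0)=0$. The task is shortcut-free.

By awareness, there are samplers whose models $p_\nu$ converge to $p=\pi p_{\mathrm{id}}+(1-\pi)p_\neg$, with $0<\pi<1$.

**Joint models.** Adding skip logits multiplies $p_\nu(c\mid g)$ by $\exp\sum_i u_i(g_i,c_i)$ and renormalises. This operation is continuous, so the architecture represents the same reweighting of $p$. Take
$$u_1(0,1)=u_k(1,0)=\lambda,\qquad u_1(1,0)=u_k(0,1)=-2\lambda .$$
The log-odds of $\neg g$ against $g$ rise by $2\lambda$ if $(g_1,g_k)=(0,1)$, and fall by at least $\lambda$ otherwise. As $\lambda\to\infty$, we obtain the map that flips all concepts when $(g_1,g_k)=(0,1)$ and fixes all other worlds. It preserves $\mathrm{TL}_k$ and has concept accuracy $3/4$.

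**Autoregressive models.** Take $u_1(0,1)=u_1(1,1)=u_k(0,0)=\lambda$, and let $\lambda\to\infty$ with $\nu$ fixed. This forces $c_1=1$, and forces $c_k=0$ when $g_k=0$. The other conditionals are unchanged.

Now let $\nu\to\infty$. The conditionals of $p_\nu$ converge to those of $p$ at every prefix that has positive probability under $p$. The prefix $c_1=1$ has positive probability for every $g$, and its continuation under $p$ is deterministic. The limit is therefore
$$F(g)=\begin{cases}g&\text{if }g_1=1,\\ (1,\neg g_2,\dots,\neg g_{k-1},0)&\text{if }g_1=0.\end{cases}$$
This map preserves $\mathrm{TL}_k$. Its expected number of wrong concepts is $\frac12(k-\frac12)$, which gives the stated accuracy.

**Shared skip logits.** Let $k=2$. For joint models, take $u(0,1)=\lambda$ and $u(1,0)=-2\lambda$. The limit sends $00$ to $11$ and fixes the other worlds. This is an RS for the program $c_1-c_2$, which is shortcut-free because $01$ and $10$ are alone in their label classes.

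For autoregressive models, take $u(0,1)=\lambda$ and $u(1,0)=-K$. Letting $K\to\infty$ forces every digit 1 to be output as 1. Letting $\nu\to\infty$ next gives $c_2=c_1$ on input $00$, and $c_2=0$ on input $10$. Finally, $\lambda\to\infty$ forces $c_1=1$. The limit fixes $10$ and sends the other worlds to $11$. This is an RS for $c_1\wedge\neg c_2$, which is $\mathrm{TL}_2$ up to negations and hence shortcut-free. ∎

### A.2 Two lemmas

Given a sampler $S$ and real numbers $\omega=(\omega_t(z))_{t\le T,\,z\in Z_t}$, the *frozen* sampler $S^\omega$ replaces each latent draw by
$$z_t=\arg\max_z\ \big(L(z\mid g,h)+\omega_t(z)\big).$$
We only use $\omega$ for which all these finitely many maximisers are unique. The latent values are then functions of $g$ and the earlier concept draws, so $S^\omega$ is a latent-free sampler.

**Lemma 1.** *The model of every retuning of $S^\omega$ is a limit of models of retunings of $S$. If the $\omega_t(z)$ are independent standard Gumbel variables, the model of $S$ is the expectation of the model of $S^\omega$.*

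*Proof.* For the first claim, use the same $\tau$ and $u$, set $\gamma_t=\sigma\omega_t$, and let $\sigma\to\infty$.

For the second, recall the Gumbel-max identity: the maximiser of fixed logits plus independent standard Gumbel variables follows their softmax (see Maddison et al., 2014). Ties have probability zero. Since $\omega_t$ is independent of the history before round $t$, the identity applies in each round conditionally on that history. ∎

Call a latent-free sampler *additive* if there are functions $d_i$ with $d_i(v,v)=0$ such that
$$E(c_B\mid g,h)-E(g_B\mid g,h)=\sum_{i\in B}d_i(g_i,c_i)$$
for every $g$, every history $h$ possible on $g$, and every $c_B$. Each output $c$ arises from exactly one run, and each softmax on that run factorises. An additive sampler therefore has the disentangled independent model with $p_i(c_i\mid g_i)\propto\exp d_i(g_i,c_i)$.

**Lemma 2.** *Let a latent-free sampler be non-additive. Then there are a world $a$, a set of positions $D=J\cup\{i\}$ with $i\notin J$, and a set $W$ with $a\in W\subseteq\{g:g_D=a_D\}$, such that the following map is a limit of retunings:*
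$$F_j(g)=\begin{cases}\neg a_j&\text{if }j\in J,\text{ or if }j=i\text{ and }g\in W,\\ g_j&\text{otherwise.}\end{cases}$$
*If $J=\emptyset$, there is also a world $g^\circ\notin W$ with $g^\circ_i=a_i$.*

*Proof.* **A minimal defect.** Subtracting a function of $(g,h)$ from $E$ does not change the model of any retuning. So assume $E(g_B\mid g,h)=0$. A *situation* is a triple $(g,h,c_B)$ with $h$ possible on $g$. Its *errors* are the positions to which $h$ or $c_B$ assigns a value different from that in $g$.

For each position $j$ and value $v$, fix a reference world with $g_j=v$. Run the sampler on it without errors until the block containing $j$. Let $d_j(v,\neg v)$ be the logit of the option that errs only at $j$, and let $d_j(v,v)=0$. Define
$$R(g,h,c_B)=E(c_B\mid g,h)-\sum_{j\in B}d_j(g_j,c_j).$$

By non-additivity, $R$ is not identically zero. Choose a situation $(a,h^*,c^*_B)$ with $R\ne0$ and as few errors as possible. Let $D$ be its set of errors and $\varepsilon$ the sign of $R$ there. Since $R$ vanishes when $c_B=g_B$, this last block contains some $i\in D$. Put $J=D\setminus\{i\}$.

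**The retuning.** Choose $\delta>0$ smaller than every nonzero value of $|R|$, and choose $K>\max|R|+k\delta$. Call an error at $j$ *permitted* if $j\in D$ and $g_j=a_j$. Define rewards
$$\rho_j(g_j,c_j)=\begin{cases}0&\text{if }c_j=g_j,\\ \delta&\text{for a permitted error at }j\in J,\\ -\delta&\text{for a permitted error at }j=i,\\ -K&\text{for any other error.}\end{cases}$$
The retuning $\tau=\lambda\varepsilon$, $u_j=\lambda(\rho_j-\varepsilon d_j)$ has logits equal to $\lambda$ times the score
$$\varepsilon R(g,h,c_B)+\sum_{j\in B}\rho_j(g_j,c_j).$$
As $\lambda\to\infty$, it converges to the run that takes the highest score in each round, provided that this run meets no tie.

**The limiting run.** Fix $g$, and suppose that all errors so far are permitted. The error-free option scores 0, and every option with a non-permitted error scores less. So only options whose errors are all permitted compete. For these, the errors of the situation form a subset of $D$. By minimality, $R=0$ unless this subset is all of $D$.

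Suppose also that there has been no error at $i$ yet. Let the *default* option make every permitted error in $B\cap J$, and no other error. It has $R=0$, and it uniquely maximises the reward among competing options.

The only competitor that can have $R\neq0$ is the *completing* option, which brings the set of errors to $D$. If it exists, it is the default plus an error at $i$. Its score minus that of the default is $\varepsilon R-\delta$, which is nonzero. So the winner is unique, and is either the default or the completing option. Once a completing option wins, all of $D$ is assigned, and only error-free options compete in later rounds.

Let $W$ be the set of worlds on which a completing option wins. Then $W\subseteq\{g:g_D=a_D\}$, and the run outputs $F(g)$.

On input $a$, no completing option exists before the block containing $i$. The run takes defaults until then, and so reproduces $h^*$. The option $c_B^*$ is then completing and has $\varepsilon R>\delta$. Hence $a\in W$.

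If $J=\emptyset$, let $g^\circ$ be the reference world for position $i$ and value $a_i$. Its run is error-free until the block containing $i$. There the completing option has $R=0$, by the definition of $d_i$, and loses. Hence $g^\circ\notin W$. ∎

### A.3 Proof of Theorem 2

If an ensemble solves a task, every disentangled map of positive weight in it is a remapping. On a shortcut-free task, only the identity can have positive weight. This proves the consequences stated in (a), and shows that (a) and (b) exclude each other.

Suppose first that every frozen version of every sampler is additive. By Lemma 1, each sampler's model is an average of disentangled independent models. The ensembles form a compact convex set, so (a) holds. In the latent-free case each sampler is itself additive, and the set of disentangled independent models is closed. This gives the last sentence of the theorem.

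Otherwise, Lemmas 1 and 2 show that the architecture represents a map $F$ as in Lemma 2, with $F(a)\ne a$. We construct the task in (b).

**The program.** If $J=\emptyset$, let $\beta(c)=\mathbb 1[c=g^\circ]$. The map $F$ fixes $g^\circ$, and every world that it moves receives the $i$th value $\neg a_i\ne g^\circ_i$. Hence $\beta\circ F=\beta$.

If $J\neq\emptyset$, let
$$\beta(c)=\bigwedge_{j\notin J}[c_j=a_j]\ \wedge\ \bigvee_{j\in J}[c_j\ne a_j].$$
Every $F(g)$ satisfies the clause. So $\beta(F(g))=1$ exactly when $g$ agrees with $a$ outside $J$ and $g\notin W$. Among the worlds that agree with $a$ outside $J$, only $a$ lies in $W$. Again $\beta\circ F=\beta$.

**The distribution.** In both cases, $\beta$ depends on every variable and is increasing or decreasing in each. For each $j$, choose worlds $w^j_0,w^j_1$ that differ only at $j$ and have labels 0 and 1.

Let $\alpha$ be disentangled with $\alpha_j\neq\mathrm{id}$. Then $\alpha(w_0^j)$ and $\alpha(w_1^j)$ agree outside $j$, and their $j$th values are equal or exchanged. Monotonicity gives $\beta(\alpha(w^j_0))\ge\beta(\alpha(w^j_1))$, so one of the two labels is wrong.

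Put mass $1/2$ on $a$ and mass $1/(8k)$ on each of the $2k$ chosen worlds, adding the masses when worlds coincide. Spread the remaining $1/4$ uniformly over $\mathcal C$. This task satisfies (b). ∎

**Remark (categorical concepts).** Safety is equivalent to representing only ensembles for arbitrary finite domains too. In Lemma 2, replace $\neg a_j$ by the wrong value $b_j$ in the minimal situation, and permit only the errors $a_j\to b_j$. For $j\in J$, the map $F_j$ then replaces $a_j$ by $b_j$ and fixes all other values.

This $F$ is idempotent, so it is an RS for the program $\beta=F$. A disentangled remapping of that program is the identity outside $D$. For $j\in D$, it maps $\{a_j,b_j\}$ into itself and fixes all other values. Set the positions outside $D$ as in $a$, or as in $g^\circ$ if $J=\emptyset$. On the cube $\prod_{j\in D}\{a_j,b_j\}$, the test $F_i=a_i$ depends monotonically on every variable. The argument above then forces the remapping to be the identity.

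### A.4 Proof of Theorem 3

By the proof of Theorem 2, every frozen version of a sampler $S$ in a safe architecture is additive. For each latent sequence $z=(z_1,\dots,z_T)$, let $S_z$ be the frozen sampler that always chooses $z$, obtained by making each $\omega_t(z_t)$ large.

Fix $g$ and $\omega$. Let $z$ be the latent sequence on the error-free run of $S^\omega$ on $g$. The samplers $S^\omega$ and $S_z$ have the same blocks and concept logits along this run. For an additive sampler, these logits determine every $d_i(g_i,\cdot)$. So the two samplers have the same output distribution on $g$.

By Lemma 1, the output distribution of $S$ on $g$ is therefore a mixture of at most $N$ product distributions. Such mixtures form a compact set, so the same holds for every represented model. The support of a product distribution is a subcube. Hence the support $\mathcal V_g\subseteq\mathcal C_{\beta(g)}$ of $p_{\mathcal A,\pi}(\cdot\mid g)$ is a union of at most $N$ implicant covers. ∎

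### A.5 Proof of Theorem 4

The input differs from the ground-truth world by a fixed set of bit flips. Such flips preserve disentangled maps and ensembles, so we regard both as functions of the input. For a disentangled map, let $\psi_\ell(v)$ be the code it outputs for vertex $v$ of copy $\ell$ when shown image 1 for both code bits.

**Part 1.** A remapping must copy the selectors, since each selector takes both values and is determined by the label. Its code outputs on image 0 are arbitrary, since the program ignores unselected codes.

Suppose some $\psi_\ell(v)=00$. Taking $y_\ell$ to contain $v$ and varying the other edges shows that all other copies are entirely blank. Since $r\ge2$, copy $\ell$ is then blank too. If instead no $\psi_\ell(v)$ is $00$, every $\psi_\ell$ must be a proper colouring. Conversely, both kinds of $\psi$ give remappings. This describes $\mathcal A$.

Define $\pi$ as follows. Draw the code outputs on image 0 uniformly and independently. With probability $1/(6^r+1)$, let $\psi$ be blank. Otherwise, draw the $\psi_\ell$ independently and uniformly from the proper colourings of $G$. Every member of $\mathcal A$ has positive weight.

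By symmetry under permuting colours, each selected edge receives a uniform pair among the six ordered pairs of different colours. So the $6^r+1$ valid assignments of the selected codes are equally likely, and the unselected codes are uniform and independent of them. This is the uniform distribution on $\mathcal C_y$.

It remains to compute the conditionals. Take a partial assignment that is consistent with the selectors, and let $f$ be its number of unassigned bits in unselected codes. Its number of completions in $\mathcal C_y$ is
$$2^f\Big(\mathbb 1[\text{it is consistent with blank}]+\prod_{\ell=1}^r\#\{\text{valid colour pairs on }y_\ell\text{ consistent with it}\}\Big).$$
The autoregressive conditionals are ratios of these numbers.

**Part 2.** By Theorem 2, the returned model is an ensemble. Its output on any input is thus distributed as the output of one random disentangled map, whose law does not depend on the input. We include the learner's randomness in this law.

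Suppose that none of the $\psi_\ell$ of this map is a proper 3-colouring. Every vertex lies on an edge, so every copy has an edge whose ends do not carry two different colours. The output at $x^y$ can be coloured with label $y$ only if $y$ avoids all these edges. This has probability at most $(1-1/m)^r\le e^{-n}$.

So if the learner's success probability is $\eta$, some $\psi_\ell$ is a proper colouring with probability at least $\eta-e^{-n}$. Run the returned circuit on the input in which every image is 1. Up to error $2^{-n}$, its output codes are distributed as $(\psi_1,\dots,\psi_r)$. Checking the $r$ copies therefore finds a proper colouring with probability at least $\eta-e^{-n}-2^{-n}$.

Deciding 3-colourability is NP-complete (Garey et al., 1976). Any graph meets our two conditions on vertices after we delete its isolated vertices and add two disjoint edges on new vertices. Run the procedure above polynomially many times, with a polynomial time limit, and accept only on finding a verified colouring. Small graphs are handled by brute force. This never accepts a graph that is not 3-colourable. If $\eta\ge1/\mathrm{poly}(n)$, it accepts every 3-colourable graph with probability at least $1/2$. Hence $\mathsf{NP}=\mathsf{RP}$. ∎
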